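# ON POSTERIOR CONSISTENCY UNDER CONCENTRATION OF THE PRIOR

Claude

*Autonomous unpublished manuscript*

Kim and Lee found two priors for a survival model, both centered at the true parameter, of which only the one with the larger variance has a consistent posterior. We determine when additional prior mass near the truth can do such harm. Call one prior more concentrated than another if it gives at least as much mass to every set that is star-shaped about the true distribution. For iid observations and an arbitrary prior, with no dominating measure assumed, we give a necessary and sufficient condition for the prior and all more concentrated priors to be consistent in probability, in total variation or a weaker norm. It is the weakest sufficient condition for consistency that is preserved by concentration. We also characterize the contraction rates that hold uniformly over the more concentrated priors. For the sup-norm in a survival model whose follow-up ends at a fixed time $\tau$, the condition reduces to Barron's merging condition. In that model, if the true distribution $F^*$ is continuous and $0<F^*(\tau)<1$, every neutral to the right prior without drift or fixed jumps is inconsistent once it is shrunk toward the truth by any factor in $(0,1)$.

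*AMS subject classifications.* Primary 62G20; secondary 62N01, 62C10.

*Key words and phrases.* Posterior consistency, undominated model, neutral to the right process, marginal likelihood, maximal inequality.

**1. Introduction.** Suppose that independent lifetimes with an unknown distribution $F$ are observed, possibly after right censoring. Many priors in use for $F$ are neutral to the right [Doksum (1974), Hjort (1990)]. Kim and Lee (2001) showed that some of these priors have inconsistent posteriors, and gave conditions on the small jumps that ensure consistency. Dey, Erickson and Ramamoorthi (2003) and Kim and Lee (2004) continued this study, and James (2008) treated another family of discrete priors. These papers work from explicit formulas for the posterior. Camerlenghi, Dolera, Favaro and Mainini (2022) obtain rates in undominated models from a continuity assumption on the posterior.

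For dominated models there is a general theory, based on prior mass near the truth and on tests [Schwartz (1965), Barron, Schervish and Wasserman (1999), Ghosal, Ghosh and Ramamoorthi (1999), Ghosal, Ghosh and van der Vaart (2000), Walker (2004)]. Barron (1988) weakened the prior mass condition to the requirement, called merging, that the marginal likelihood ratio is not exponentially small. Kleijn (2021) developed the related notion of remote contiguity. These results give sufficient conditions. The closest converse is due to Barron (1988); see Theorem 3.11 of Choi and Ramamoorthi (2008). It takes the lower bound on the marginal likelihood as given, and it characterizes only exponentially fast convergence.

Behind this theory is the idea that prior mass near the truth is helpful. Kim and Lee (2001) cast doubt on the idea with two priors centered at the truth, the less variable of which is inconsistent. Variance is a crude measure of concentration, so one may hope that a stricter comparison removes the anomaly. We use a very strict one: the more concentrated prior must give at least as much mass to every set that is star-shaped about the truth. The anomaly persists, and it does so for Dirichlet, beta and gamma processes. This leads us to call a prior *hereditarily consistent* if it and all more concentrated priors are consistent, and to ask which priors have this property.

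Our main theorem answers the question for every prior and iid data, with consistency understood in probability. It needs no domination, no Kullback–Leibler support, no bound on likelihood ratios and no exponential rate. It has three consequences.

- It identifies the weakest hypothesis for consistency that is preserved when prior mass moves toward the truth. Neutral to the right priors without drift or fixed jumps fail it in the survival model considered here, so no theorem with such a hypothesis can cover them.
- For the sup-norm, Barron's merging condition is necessary as well as sufficient for hereditary consistency. This holds both in probability and almost surely.
- For the sup-norm, a model is dominated exactly when it has a prior such that, at every truth, all strictly more concentrated priors are consistent. This links the anomaly to the lack of domination that Kim and Lee also emphasized.

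Our conditions involve the prior predictive law of $n$ observations, and they do not characterize the consistency of a single prior.

The proof rests on three inequalities for the operation that replaces a random part of a sample by observations from the truth. Their constants depend neither on $n$ nor on the model. The first comes from the martingale proof of the semigroup maximal theorem [Rota (1962), Stein (1970)]. The second compares replacement with deletion, one coordinate at a time, as is done for noise and erasure channels in information theory [Samorodnitsky (2016), Polyanskiy and Wu (2017)]. The third is the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen (2013), which Liu, van Handel and Verdú (2020) applied to testing.

Section 2 introduces the ordering of priors and the two quantities in our criterion. Section 3 treats neutral to the right priors. The general results are stated in Section 4 and proved in Section 5.

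**2. Concentration and marginal likelihoods.** Let $\mathscr F$ be the set of probability measures on a standard Borel space. A variable $X\sim F$ is passed through a fixed Markov kernel to give an observation $Z$, also in a standard Borel space, with law $P_F$. The data $Z^n=(Z_1,\dots,Z_n)$ are iid from $Q=P_{F^*}$. Unless stated otherwise, $\Pr$ and $\mathrm E$ refer to this true law. We write $P\phi=\int\phi\,dP$.

For $0\le t\le1$ put
$$S_tF=(1-t)F^*+tF,\qquad S_tP=(1-t)Q+tP,$$
so that $P_{S_tF}=S_tP_F$ and $S_tS_u=S_{tu}$. For a measure $\mu$ on $\mathscr F$, let $S_t\mu$ be its image under $S_t$ and $\mu|_B$ its unnormalized restriction to $B$.

Distance from the truth is measured by a measurable function $d:\mathscr F\to[0,1]$ such that
$$d(S_tF)=t\,d(F),\qquad d(F)=0\iff P_F=Q. \tag{2.1}$$
The total variation distance between $P_F$ and $Q$ is one example. Put $B_\varepsilon=\{d>\varepsilon\}$. We say that we are in the *sup-norm setting* in either of the following cases.

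(S1) $X\ge0$ and $Z=(\min(X,C),I(X\le C))$. The censoring time $C$ is independent of $X$, with $0\le C\le\tau$ and $g=\Pr(C=\tau)>0$. The distance is $d(F)=\sup_{s\le\tau}|F(s)-F^*(s)|$.

(S2) $Z=X$ is real and $d(F)=\sup_s|F(s)-F^*(s)|$. Here we set $g=1$.

A measurable set $U\subset\mathscr F$ is *star-shaped* if $S_tU\subset U$ for all $t\in[0,1]$. All convex sets containing $F^*$ are star-shaped. We call $\Pi'$ *more concentrated* than $\Pi$, and write $\Pi'\succeq\Pi$, if $\Pi'(U)\ge\Pi(U)$ for every star-shaped $U$. We call it *strictly more concentrated* if $\Pi'\succeq S_t\Pi$ for some $t<1$. The ordering is a version of the peakedness ordering of Birnbaum (1948). It has a coupling description in the manner of Strassen (1965).

PROPOSITION 2.1. *$\Pi'\succeq\Pi$ if and only if there is a random pair $(F,\theta)$, with $0\le\theta\le1$, such that $F\sim\Pi$ and $S_\theta F\sim\Pi'$.*

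PROOF. Sufficiency is clear. For $F\ne F^*$, let $r(F)$ be the total mass of $(F-F^*)^+$ and let $\omega(F)=(F-F^*)/r(F)$. For a measurable set $\Omega$ and $c\ge0$, the set
$$V=\{F\ne F^*:\omega(F)\in\Omega,\ r(F)>c\}$$
has a star-shaped complement, so $\Pi'(V)\le\Pi(V)$. Taking $c=0$ shows that the laws $\sigma'$ and $\sigma$ of $\omega$ on $\{F\ne F^*\}$ satisfy $\sigma'\le\sigma$. By disintegration,
$$\Pi(V)=\int_\Omega H_\omega(c,\infty)\,d\sigma,\qquad \Pi'(V)=\int_\Omega H'_\omega(c,\infty)\,d\sigma$$
for probability kernels $H$ and $H'$, where $H'_\omega$ has mass $1-d\sigma'/d\sigma$ at zero. Using rational $c$, we see that $H'_\omega$ is stochastically smaller than $H_\omega$ for $\sigma$-almost all $\omega$. The quantile coupling gives radii $r'\le r$. Put $\theta=r'/r$, with $\theta=1$ when $F=F^*$. The law of $S_\theta F$ agrees with $\Pi'$ off $F^*$, and hence everywhere. □

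Let $\mu$ have total mass at most one. Put $M_n(\mu)=\int P_F^n\,\mu(dF)$, and let $L_n(\mu)$ be the density of the part of $M_n(\mu)$ that is absolutely continuous with respect to $Q^n$. Every version of the posterior satisfies
$$\Pi(B\mid Z^n)=L_n(\Pi|_B)/L_n(\Pi)\quad\text{a.s. on }\{L_n(\Pi)>0\}. \tag{2.2}$$
A prior is *consistent* if $\Pi(B_\varepsilon\mid Z^n)\to0$ in probability for every $\varepsilon>0$, and *strongly consistent* if the convergence is almost sure. It is *hereditarily consistent* if every $\Pi'\succeq\Pi$, including $\Pi$ itself, is consistent.

Our results hold for any choice of versions. The upper bounds allow the posterior to be arbitrary on $\{L_n=0\}$, and the lower bounds use only priors with $L_n>0$.

A test is a measurable function $\phi(Z^n)\in[0,1]$, the probability of rejecting $Q$. Define
$$\rho_n(\mu)=\mathrm E\,L_n(\mu)^{1/2},\qquad
\beta_n(\Pi)=\inf\{M_n(\Pi)(1-\phi):Q^n\phi\le1/2\}.$$
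Thus $\rho_n$ is a Hellinger affinity, with $\rho_0(\mu)=\mu(\mathscr F)^{1/2}$, and $\beta_n\le1/2$ is the smallest prior average of the type II error at level $1/2$. Both are nonincreasing in $n$. We write $\beta_n$ for $\beta_n(\Pi)$ when the prior is clear.

We record some elementary facts. For every test, the Cauchy–Schwarz inequality gives
$$\rho_n(\mu)\le(Q^n\phi)^{1/2}+\{M_n(\mu)(1-\phi)\}^{1/2}. \tag{2.3}$$
Conversely, given $c>0$, reject on $\{L_n(\mu)>c^2\}$ and on a $Q^n$-null set carrying the singular part of $M_n(\mu)$. This test has
$$Q^n\phi\le\rho_n(\mu)/c,\qquad M_n(\mu)(1-\phi)\le c\,\rho_n(\mu). \tag{2.4}$$
In particular $\beta_n(\Pi)\le2\rho_n(\Pi)^2$. The number $\beta_n$ describes the typical size of the marginal likelihood:
$$\Pr\{L_n(\Pi)\le4\beta_n\}\ge\tfrac14,\qquad
\Pr\{L_n(\Pi)\le c\}\ge\tfrac12\ \Longrightarrow\ \beta_n\le c. \tag{2.5}$$
For the first statement, take $b>\beta_n$ and a level $1/2$ test with $\mathrm E(1-\phi)L_n\le b$. Then $\mathrm E[(1-\phi)I(L_n>4b)]\le1/4$, so $\Pr(L_n\le4b)\ge1/4$. Now let $b\downarrow\beta_n$. For the second, accept on $\{L_n\le c\}$ outside the null set above.

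Finally, in the sup-norm setting,
$$\rho_n(\mu)\le3\exp(-ng^2\varepsilon^2/4)\quad\text{if $\mu$ is carried by }\{d\ge\varepsilon\}. \tag{2.6}$$
In case (S1), retain an uncensored time $s$ with probability $g/\Pr(C\ge s)$, and replace every other observation by $\tau+1$. The resulting variables have distribution function $gF$ on $[0,\tau]$. Reject when their empirical distribution function differs from $gF^*$ by more than $g\varepsilon/2$ somewhere on $[0,\tau]$. By the Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)], both errors are at most $2\exp(-ng^2\varepsilon^2/2)$, and (2.3) applies. Case (S2) is the same without thinning.

**3. Inconsistency of shrunken neutral to the right priors.** Consider (S1). Let $\Pi$ be a neutral to the right prior without drift or fixed jumps. On $[0,\tau]$ this means that
$$1-F(s)=\prod_{s_i\le s}(1-x_i),$$
where $\{(s_i,x_i)\}$ is a Poisson process on $[0,\tau]\times(0,1]$. Its intensity $\nu$ satisfies $\int x\,d\nu<\infty$ and $\nu(\{s\}\times(0,1])=0$ for all $s$. All priors in Theorems 3.1 and 4.1 of Kim and Lee (2001) have this form.

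THEOREM 3.1. *Assume* (S1), *with $F^*$ continuous and $0<F^*(\tau)<1$. For every prior $\Pi$ as above, every $t\in(0,1)$ and every $\varepsilon>0$,*
$$(S_t\Pi)\Big\{\sup_{s\le\tau}|F(s)-(1-t)F^*(s)|>\varepsilon\ \Big|\ Z^n\Big\}\to0\quad a.s.$$
*In particular, $S_t\Pi$ is inconsistent and $\Pi$ is not hereditarily consistent.*

PROOF. Let $\pi_k$ be the prior predictive probability under $\Pi$ that $k$ lifetimes are distinct and at most $\tau$. We first show that
$$\pi_k^{1/k}\to0. \tag{3.1}$$
For Poisson points with $s_1<\dots<s_k$, the product of the corresponding jumps of $F$ is at most $\prod_i x_i(1-x_i)^{k-i}$. Put $\kappa_m(ds)=\int x(1-x)^m\nu(ds,dx)$ and $K_m=\kappa_m[0,\tau]$. The $k$th factorial moment measure of the Poisson process is $\nu^k$. Hence, with $j=\lfloor k/2\rfloor$,
$$\pi_k\le k!\int_{s_1<\dots<s_k}\prod_{i=1}^k\kappa_{k-i}(ds_i)\le\binom kj K_j^{\,j}K_0^{\,k-j}.$$
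Since $K_j\to0$ by dominated convergence, (3.1) follows.

Next, $\Pi\{F(\tau)\le\eta\}>0$ for every $\eta>0$. To see this, choose $c>0$ with $\int_{x\le c}x\,d\nu\le\eta/2$. The marks not exceeding $c$ sum to at most $\eta$ with probability at least $1/2$. Independently, there is no larger mark with positive probability. Also $F(\tau)\le\sum_i x_i$.

Let $U_F$ be the restriction of $P_F$ to uncensored observations. Then $S_tP_F=w_FQ+tU_F$, where
$$w_F(s,1)=1-t,\qquad w_F(s,0)=1-t+t\,\frac{1-F(s)}{1-F^*(s)}.$$
Let $w$ be this function when $F(\tau)=0$. We may assume $\varepsilon<1$. Put $B=\{F(\tau)>\varepsilon\}$. There is $\gamma\in(0,1)$ such that, for $F\in B$, we have $w_F\le w$ everywhere and $w_F(\tau,0)\le\gamma w(\tau,0)$.

Let $u_k$ be the density of the absolutely continuous part of $\int U_F^k\,d\Pi$ with respect to $Q^k$, with $u_0=1$. It vanishes unless all its arguments are uncensored. Since $F^*$ is continuous, ties among uncensored times are $Q^k$-null, and so $Q^ku_k\le\pi_k$. Expanding the product measure gives
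$$L_n(S_t(\Pi|_B))\le\gamma^{N_n}V_n\prod_{i=1}^n w(Z_i),\qquad
V_n=\sum_{I\subset\{1,\dots,n\}}\Big(\frac t{1-t}\Big)^{|I|}u_{|I|}(Z_I),$$
where $N_n$ counts the observations equal to $(\tau,0)$. By (3.1) and the binomial theorem, $\mathrm EV_n=O((1+\eta)^n)$ for every $\eta>0$. Markov's inequality and the Borel–Cantelli lemma give $\limsup n^{-1}\log V_n\le0$ a.s.

If $F(\tau)\le\eta$, then $w_F\ge(1-\eta)w$. Therefore
$$L_n(S_t\Pi)\ge\Pi\{F(\tau)\le\eta\}(1-\eta)^n\prod_{i=1}^n w(Z_i).$$
Since $N_n/n\to g(1-F^*(\tau))>0$, a small choice of $\eta$ shows that $L_n(S_t(\Pi|_B))/L_n(S_t\Pi)\to0$ a.s. For $F\notin B$ we have $|S_tF-(1-t)F^*|\le\varepsilon$ on $[0,\tau]$, which proves the theorem. □

For example, let $F^*$ have a positive continuous hazard rate and let $\Pi$ be the consistent beta process in the example of Kim and Lee (2001). Under both $\Pi$ and $S_t\Pi$ the mean of $F$ is $F^*$. Under $S_t\Pi$ the variance of each $F(s)$ is multiplied by $t^2$, and every convex neighborhood of $F^*$ has at least as much mass as before. Nevertheless $S_t\Pi$ is inconsistent.

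The reason is (3.1): a discrete distribution drawn from $\Pi$ explains untied data very badly. This effect is familiar for Bayes factors against Dirichlet alternatives [Carota and Parmigiani (1996)]. Under $\Pi$ all competing distributions pay the penalty. After shrinking, the component $(1-t)F^*$ accounts for almost all the failures, and the discrete component moves its mass beyond $\tau$.

**4. Main results.** We return to the general model, with any $d$ satisfying (2.1). Consider two conditions on a prior $\Pi$:

(C1) $\beta_n^{1/n}\to1$.

(C2) $\rho_n(\Pi|_{B_\varepsilon})^2/\beta_{kn}\to0$ for every $\varepsilon>0$ and every integer $k\ge1$.

Condition (C1) says that the marginal likelihood is not exponentially small. Condition (C2) says that the evidence against $B_\varepsilon$ in any fixed fraction of the sample outweighs the decay of the marginal likelihood in the whole sample. Define
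$$W_n(\varepsilon)=\sup_{\Pi'\succeq\Pi}\mathrm E\,\Pi'(B_\varepsilon\mid Z^n).$$

THEOREM 4.1. *For every prior $\Pi$, the following are equivalent:*

(i) *$\Pi$ is hereditarily consistent;*

(ii) *$W_n(\varepsilon)\to0$ for every $\varepsilon>0$;*

(iii) (C1) *and* (C2) *hold.*

*Moreover,* (C1) *holds if and only if $n^{-1}\log L_n(\Pi)\to0$ in probability.*

Call a condition on priors *monotone* if it passes from $\Pi$ to every $\Pi'\succeq\Pi$.

COROLLARY 1. *The conjunction of* (C1) *and* (C2) *is monotone and implies consistency. Every monotone condition that implies consistency implies* (C1) *and* (C2).

PROOF. Hereditary consistency is monotone because $\succeq$ is transitive. A monotone condition that implies consistency implies hereditary consistency. Now apply Theorem 4.1. □

REMARK. In a dominated model, Kullback–Leibler support implies (C1) [Choi and Ramamoorthi (2008), Proposition 3.2]. Suppose in addition that $Q$ can be tested, with both errors exponentially small, against all of $B_\varepsilon$ except a set of exponentially small prior mass. Then (C2) follows from (2.3). Thus the hypotheses of Schwartz (1965) and of Ghosal, Ghosh and Ramamoorthi (1999) give hereditary consistency.

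The theorem also covers every prior with an atom at $F^*$, where convergence need not be exponential [Choi and Ramamoorthi (2008), Section 6]. In that case $\beta_n\ge\Pi\{F^*\}/2$. Also $\rho_n(\Pi|_{B_\varepsilon})\to0$, because $\int_{B_\varepsilon}P_F^\infty\,d\Pi$ and $Q^\infty$ are singular by the law of large numbers.

There is a finite-sample form of the theorem. Let $\Pi_{[\varepsilon]}$ be the image of $\Pi|_{B_\varepsilon}$ under the radial projection $F\mapsto S_{\varepsilon/d(F)}F$ onto $\{d=\varepsilon\}$. Call a positive sequence $\varepsilon_n\downarrow0$ a *hereditary rate* if $W_n(\eta_n)\to0$ whenever $\eta_n/\varepsilon_n\to\infty$.

THEOREM 4.2. *Suppose $\Pi(B_\varepsilon)>0$. For integers $n,k\ge1$, put $x=\rho_n(\Pi_{[\varepsilon]})^2/\beta_{kn}\in(0,\infty]$. Then*
$$W_n(\varepsilon)\le\frac4k+16\sqrt{kx},\qquad
W_{kn}\Big(\frac{\varepsilon}{9k}\Big)\ge\frac{1}{8(1+128/x)}. \tag{4.1}$$
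*Consequently, if $\Pi(d>0)>0$, then $\varepsilon_n\downarrow0$ is a hereditary rate if and only if*
$$\rho_n(\Pi_{[\eta_n]})^2/\beta_{kn}\to0$$
*for every $k$ and every $\eta_n\to0$ with $\eta_n/\varepsilon_n\to\infty$.*

For the sup-norm the criteria simplify. We can then also treat almost sure convergence, the notion used by Kim and Lee.

THEOREM 4.3. *In the sup-norm setting, the following hold for every prior $\Pi$ and every $F^*$.*

(a) *$\Pi$ is hereditarily consistent if and only if $n^{-1}\log L_n(\Pi)\to0$ in probability.*

(b) *Every $\Pi'\succeq\Pi$ is strongly consistent if and only if $n^{-1}\log L_n(\Pi)\to0$ a.s.*

(c) *Every prior strictly more concentrated than $\Pi$ is consistent if and only if $\rho_n(\Pi)^{1/n}\to1$. All these priors are then strongly consistent.*

(d) *Suppose that $\Pi$ gives positive mass to the set of $F$ with $P_F\ne Q$, $P_F\ll Q$ and $dP_F/dQ\in L^2(Q)$. Then $\varepsilon_n\downarrow0$ is a hereditary rate if and only if $\log(1/\beta_n)=O(n\varepsilon_n^2)$.*

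COROLLARY 2. *In the sup-norm setting, let $\mathscr M\subset\mathscr F$ be nonempty. The family $\{P_F:F\in\mathscr M\}$ is dominated if and only if there is a prior $\Pi$ such that, for each $F^*\in\mathscr M$, every prior strictly more concentrated about $F^*$ than $\Pi$ is consistent at $F^*$.*

PROOF. Suppose that such a prior exists and that $M_1(\Pi)(A)=0$. Then $L_n(\Pi)=0$ whenever some observation falls in $A$, so $\rho_n(\Pi)\le(1-Q(A))^{n/2}$. Part (c) forces $Q(A)=0$. Thus $M_1(\Pi)$ dominates the family.

Conversely, a dominated family on a standard Borel space has a countable subset $\{P_{F_j}\}$ that is dense in total variation. Let $\Pi$ charge every $F_j$. Then
$$\rho_n(\Pi)\ge\Pi\{F_j\}^{1/2}\Big(\int\sqrt{dP_{F_j}\,dQ}\Big)^n$$
for all $j$. Hence $\rho_n(\Pi)^{1/n}\to1$ at each $F^*\in\mathscr M$. □

The first example below shows that a prior on discrete distributions can be hereditarily consistent at a continuous truth. The second shows that Kullback–Leibler support and strong consistency together do not imply (C2).

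EXAMPLE 1 (Species sampling priors). Assume (S2), with $F^*$ continuous. Draw a continuous distribution $H$ from a prior $\Pi_0$. Let $F$ have atoms drawn independently from $H$, with weights that sum to one and are independent of $H$ and of the atoms. Let $\pi_n$ be the prior probability of no ties in $n$ draws. Then $L_n(\Pi)=\pi_nL_n(\Pi_0)$. Hence $\Pi$ is hereditarily consistent if and only if $\Pi_0$ is and $\pi_n^{1/n}\to1$.

Pitman–Yor weights with discount $\sigma<1$ fail this test, since $\pi_n^{1/n}\to\sigma$. For Dirichlet weights with a random precision $a$, the number $\pi_n$ is the prior mean of $\prod_{i<n}a/(a+i)$. Write $J(y)$ for the prior probability that $a>y$. For every integer $b\ge1$,
$$J(bn)e^{-n/b}\le\pi_n\le J(n)+(2/3)^{\lfloor n/2\rfloor}.$$
So $\pi_n^{1/n}\to1$ exactly when $J(n)^{1/n}\to1$. A lognormal precision has this property, and a gamma precision does not.

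EXAMPLE 2 (The anomaly in a dominated model). Let $Z=X$, let $F^*$ be uniform on $[0,1]$ and let $d$ be total variation. Half of the prior is placed on
$$F_j=(1-1/j)F^*+(1/j)\,\mathrm{Uniform}[1,2],\qquad j\ge1,$$
with weights $c_1e^{-j^3}$. Thus $F^*$ is in the Kullback–Leibler support. This half contributes $\ell_n=c_1\sum_j e^{-j^3}(1-1/j)^n$ to $L_n(\Pi)$, and $\log(1/\ell_n)$ is of exact order $n^{3/4}$.

The other half adapts the construction of Barron, Schervish and Wasserman (1999). Choose $m\ge1$ with weight $c_2e^{-m}$, put $h_m=1/(2\sqrt m)$, and split $[h_m,1]$ into $m^3$ equal cells. Select one half of each cell by independent fair tosses, and let $F$ be uniform on the selected halves. Then $d(F)>1/2$.

Almost surely, $\min_{i\le n}X_i<h_n$ for all large $n$, which excludes every $m\le n$. The components with $m>n$ have total expected likelihood $O(e^{-n})$, so they eventually contribute at most $e^{-n/2}$. Hence, almost surely for large $n$,
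$$\Pi(B_\varepsilon\mid Z^n)\le\{(1-\varepsilon)^n+e^{-n/2}\}/\ell_n.$$
The prior is therefore strongly consistent at an exponential rate. By (2.5), $\beta_n\le\ell_n+e^{-n/2}$ for large $n$.

Now take $m=\lceil n^{2/3}\rceil$. With probability at least $(1-h_m)^n/2$, the observations lie in distinct cells of $[h_m,1]$. Component $m$ then contributes $c_2e^{-m}(1-h_m)^{-n}$. It follows that
$$\rho_n(\Pi|_{B_{1/2}})^2\ge\tfrac14c_2e^{-m}(1-h_m)^n\ge\exp(-c_3n^{2/3}).$$
Thus (C2) fails, and some more concentrated prior is inconsistent.

**5. Proofs of the main results.** For a nonnegative function $f$ of $n$ observations and $I\subset\{1,\dots,n\}$, let $f_I$ be obtained by integrating out the coordinates outside $I$ with respect to $Q$. Define
$$R_tf=\sum_I t^{|I|}(1-t)^{n-|I|}f_I.$$
This is defined at every point, and $P^n(R_tf)=(S_tP)^nf$ for every probability measure $P$.

The first lemma makes any test work along whole rays, at the cost of a constant factor in each error.

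LEMMA 1. *For every test $\phi$ there is a test $\phi^\#$ such that $Q^n\phi^\#\le16\,Q^n\phi$ and, for every probability measure $P$,*
$$P^n(1-\phi^\#)\le2\inf_{0\le t\le1}(S_tP)^n(1-\phi).$$

PROOF. Put $\phi^\#=I(\sup_tR_t\phi>1/2)$. It is measurable because $R_t\phi$ is a polynomial in $t$. For each $t$ we have $1-\phi^\#\le2R_t(1-\phi)$, which gives the second assertion.

Let $\xi_1,\dots,\xi_n$ be independent uniform variables, independent of the data, and put $I_t=\{i:\xi_i\le t\}$. Given the $\xi_i$, the process $Y_t=\phi_{I_t}(Z^n)$ is a martingale with finitely many steps and final value $\phi(Z^n)$. Also $R_t\phi(Z^n)=\mathrm E(Y_t\mid Z^n)$. By Jensen's and Doob's inequalities,
$$\mathrm E\Big(\sup_tR_t\phi\Big)^2\le\mathrm E\sup_tY_t^2\le4Q^n\phi^2\le4Q^n\phi.$$
Markov's inequality gives the first assertion. □

LEMMA 2. *If $\Pi'\succeq\Pi$, then for all $n,k\ge1$,*
$$\Pr\{L_n(\Pi')<\beta_{kn}(\Pi)/(2k)\}\le4/k.$$

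PROOF. Let $0\le c<\beta_{kn}(\Pi)/(2k)$. Let $A$ be the set $\{L_n(\Pi')\le c\}$, less a $Q^n$-null set carrying the singular part of $M_n(\Pi')$. Suppose that $Q^n(A)>4/k$.

Divide $kn$ observations into $k$ blocks of size $n$, and let $\phi$ reject when no block lies in $A$. Then $Q^{kn}\phi\le e^{-4}<1/32$ and $M_{kn}(\Pi')(1-\phi)\le kc$. By Lemma 1, $\phi^\#$ has level at most $1/2$. For the pair $(F,\theta)$ of Proposition 2.1, the same lemma gives
$$P_F^{kn}(1-\phi^\#)\le2P_{S_\theta F}^{kn}(1-\phi).$$
Integration yields $\beta_{kn}(\Pi)\le2kc$, a contradiction. Now let $c$ increase to $\beta_{kn}(\Pi)/(2k)$. □

The next lemma compares shrinking with a reduction of the sample size.

LEMMA 3. *Let $\mu(\mathscr F)\le1$ and $0<t\le1$. Write $b_{n,\lambda}(j)=\binom nj\lambda^j(1-\lambda)^{n-j}$. Then*
$$\sum_jb_{n,t}(j)\rho_j(\mu)\ \le\ \rho_n(S_t\mu)\ \le\ \sum_jb_{n,t^2/4}(j)\rho_j(\mu). \tag{5.1}$$
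*In particular,*
$$\rho_n(S_t\mu)\le\rho_{\lceil t^2n/8\rceil}(\mu)+e^{-t^2n/32}. \tag{5.2}$$

PROOF. Expanding $(S_tP_F)^n$ gives
$$L_n(S_t\mu)(z)=\sum_It^{|I|}(1-t)^{n-|I|}L_{|I|}(\mu)(z_I).$$
The lower bound follows from concavity of the square root.

For the upper bound put $\lambda=t^2/4$. Let $r\ge0$ with $Qr\le1$, and put $r_t=1-t+tr$. We have
$$1-Q\sqrt r=\tfrac12Q(\sqrt r-1)^2+\tfrac12(1-Qr),$$
and the same identity holds for $r_t$. Moreover, $1-Qr_t=t(1-Qr)$ and
$$|\sqrt{r_t}-1|=t\,|\sqrt r-1|\,\frac{\sqrt r+1}{\sqrt{r_t}+1}\ge\frac t2|\sqrt r-1|.$$
Consequently
$$Q\sqrt{r_t}\le1-\lambda+\lambda Q\sqrt r. \tag{5.3}$$

Let $M_{i,j}=\int(S_tP_F)^i\otimes P_F^j\,\mu(dF)$. Let $L$ be the density of its absolutely continuous part, and put $a(i,j)=Q^{i+j}\sqrt L$. Disintegrate $M_{i,j+1}$ as $M_{i,j}(dy)K_y(dz)$, and let $r_y(z)$ be a jointly measurable density of the absolutely continuous part of $K_y$. Up to a permutation of coordinates, $M_{i+1,j}$ equals $M_{i,j}(dy)(S_tK_y)(dz)$. The absolutely continuous parts of these two measures have densities $L(y)r_y(z)$ and $L(y)\{1-t+tr_y(z)\}$.

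Apply (5.3) to $r_y$, multiply by $\sqrt{L(y)}$ and integrate. This gives
$$a(i+1,j)\le(1-\lambda)a(i,j)+\lambda a(i,j+1).$$
Since $a(n,0)=\rho_n(S_t\mu)$ and $a(0,j)=\rho_j(\mu)$, iteration proves (5.1). Finally, a binomial variable with mean $n\lambda$ is below $n\lambda/2$ with probability at most $e^{-n\lambda/8}$. As $\rho_j(\mu)\le1$ is nonincreasing in $j$, (5.2) follows. □

LEMMA 4. *Suppose $\rho_n(\mu)>0$. Then*
$$\mathrm E\,L_n(S_{1/4}\mu)^{-1}\le\rho_n(\mu)^{-2}. \tag{5.4}$$
*If $0<p<1$ and $t\le(1-p)/(1+p)$, then*
$$\mathrm E\,L_n(S_t\mu)^{-p}\cdot\mathrm E\,L_n(\mu)^p\le1. \tag{5.5}$$

PROOF. The operator $R_t$ is an average of conditional expectations, so it is symmetric under $Q^n$. For $f\ge0$,
$$M_n(S_t\mu)f=M_n(\mu)(R_tf)\ge Q^n[L_n(\mu)R_tf]=Q^n[fR_tL_n(\mu)].$$
Hence $L_n(S_t\mu)\ge R_tL_n(\mu)$ a.e. Apply Theorem A.1 of the Appendix, first with $(p,q)=(1/2,1)$ and then with $q=p$. □

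LEMMA 5. *Let $B=B_\varepsilon$, let $\vartheta:B\to(0,1]$ be measurable, and let $\mu$ be the image of $\Pi|_B$ under $F\mapsto S_{\vartheta(F)}F$.*

(a) *If $\vartheta\le\varepsilon/d$ on $B$ and $\beta_{kn}>0$, then*
$$W_n(\varepsilon)\le4/k+16\rho_n(\mu)(k/\beta_{kn})^{1/2}.$$

(b) *Suppose $\Pi(B)>0$, and put $\Pi'=\Pi|_{B^c}+S_{1/(8k)}\mu$. Then $\Pi'\succeq\Pi$. If $B'$ carries $S_{1/(8k)}\mu$, then*
$$\mathrm E\,\Pi'(B'\mid Z^{kn})\ge\frac18\,\frac{y}{y+128\beta_{kn}},\qquad
y=\max\{\rho_n(\mu)^2,\,4^{-n}\Pi(B)\}.$$

PROOF. (a) Let $\Pi'\succeq\Pi$, with coupling $(F,\theta)$, and let $\phi$ be the test (2.4) for $\mu$. If $S_\theta F\in B$, then $F\in B$ and $\theta>\varepsilon/d(F)\ge\vartheta(F)$. Thus $S_{\vartheta(F)}F$ is obtained by shrinking $S_\theta F$. Lemma 1 gives
$$M_n(\Pi'|_B)(1-\phi^\#)\le2M_n(\mu)(1-\phi)\le2c\rho_n(\mu).$$
Bound the posterior probability by one when $\phi^\#=1$ or $L_n(\Pi')<\beta_{kn}/(2k)$, and use (2.2) otherwise. By Lemmas 1 and 2,
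$$\mathrm E\,\Pi'(B\mid Z^n)\le\frac{16\rho_n(\mu)}c+\frac4k+\frac{4kc\,\rho_n(\mu)}{\beta_{kn}}.$$
Take $c=2(\beta_{kn}/k)^{1/2}$.

(b) Proposition 2.1 shows that $\Pi'\succeq\Pi$. Put $\mu_1=S_{1/(2k)}\mu$ and $\mu_2=S_{1/4}\mu_1=S_{1/(8k)}\mu$. A binomial variable with parameters $kn$ and $1/(2k)$ is at most $n$ with probability at least $1/2$. It is zero with probability at least $2^{-n}$. The lower bound in (5.1) therefore gives $\rho_{kn}(\mu_1)^2\ge y/4$.

By (5.4) and Markov's inequality, $L_{kn}(\mu_2)\ge y/32$ with probability at least $7/8$. By (2.5), $L_{kn}(\Pi|_{B^c})\le L_{kn}(\Pi)\le4\beta_{kn}$ with probability at least $1/4$. Both events occur with probability at least $1/8$, and then
$$\Pi'(B'\mid Z^{kn})\ge\frac{L_{kn}(\mu_2)}{L_{kn}(\mu_2)+L_{kn}(\Pi|_{B^c})}\ge\frac y{y+128\beta_{kn}}.\qquad\square$$

PROOF OF THEOREM 4.1. If $\Pi(d>0)=0$, then $P_F=Q$ almost surely under every $\Pi'\succeq\Pi$, and all the assertions are trivial. Assume that $\Pi(d>0)>0$. Clearly (ii) implies (i).

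Suppose that (iii) holds, and fix $0<\varepsilon<1$ and $k$. Put $m=\lceil\varepsilon^2n/8\rceil$ and $l=\lceil8/\varepsilon^2\rceil$, so that $n\le lm$. Lemma 5(a) with $\vartheta\equiv\varepsilon$, followed by (5.2), gives
$$W_n(\varepsilon)\le\frac4k+16\sqrt k\,\bigg\{\frac{\rho_m(\Pi|_{B_\varepsilon})}{\beta_{klm}^{1/2}}+\frac{e^{-\varepsilon^2n/32}}{\beta_{kn}^{1/2}}\bigg\}.$$
The two terms in braces tend to zero by (C2) and (C1), respectively. Since $k$ is arbitrary, (ii) follows.

Suppose that (i) holds. Fix $k$ and an $\varepsilon$ with $\Pi(B_\varepsilon)>0$. Apply Lemma 5(b) with $\vartheta\equiv1$ and $B'=B_{\varepsilon/(8k)}$. The prior $\Pi'$ does not depend on $n$ and is consistent. Hence
$$\rho_n(\Pi|_{B_\varepsilon})^2/\beta_{kn}\to0\quad\text{and}\quad4^{-n}/\beta_{kn}\to0.$$
Since $\beta_n$ is nonincreasing, the second limit gives $\liminf\beta_n^{1/n}\ge4^{-1/k}$ for every $k$. This is (C1). The first limit gives (C2), which is trivial when $\Pi(B_\varepsilon)=0$.

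It remains to prove the last assertion. Since $\mathrm EL_n(\Pi)\le1$, the Borel–Cantelli lemma gives
$$\limsup n^{-1}\log L_n(\Pi)\le0\quad\text{a.s.} \tag{5.6}$$
Under (C1), Lemma 2 with $\Pi'=\Pi$ shows that $\limsup\Pr\{L_n(\Pi)<e^{-cn}\}\le4/k$ for all $c>0$ and all $k$. Thus $n^{-1}\log L_n(\Pi)\to0$ in probability. The converse follows from the first statement in (2.5). □

PROOF OF THEOREM 4.2. Take $\vartheta=\varepsilon/d$ in Lemma 5, so that $\mu=\Pi_{[\varepsilon]}$. Here $\rho_n(\mu)>0$ because $\vartheta<1$. The measure $S_{1/(8k)}\mu$ is carried by $B_{\varepsilon/(9k)}$. The two parts of the lemma now give (4.1).

Since $W_n$ is nonincreasing in its argument, it suffices to consider $\eta_n\to0$ in the definition of a hereditary rate. Sufficiency of the criterion follows from the upper bound in (4.1), on letting $n\to\infty$ and then $k\to\infty$.

For necessity, put $\eta'_m=\eta_{\lceil m/k\rceil}/(9k)$. Since $\varepsilon_m$ is nonincreasing, $\eta'_m/\varepsilon_m\to\infty$. Hence $W_{kn}(\eta_n/(9k))\to0$, and the lower bound in (4.1) gives the criterion. □

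PROOF OF THEOREM 4.3. We may again assume that $\Pi(d>0)>0$.

(a) By (2.6), (C1) implies (C2). Apply Theorem 4.1.

(b) Suppose that every $\Pi'\succeq\Pi$ is strongly consistent. Choose $B=B_\varepsilon$ with $\Pi(B)>0$, and for $0<t<1$ take $\Pi'=\Pi|_{B^c}+S_t(\Pi|_B)$. Its second component is carried by $B_{t\varepsilon}$. Hence, almost surely for large $n$,
$$L_n(\Pi)\ge L_n(\Pi|_{B^c})\ge L_n(S_t(\Pi|_B))\ge\Pi(B)(1-t)^n.$$
Let $t\downarrow0$ along a sequence and use (5.6).

Conversely, suppose that $n^{-1}\log L_n(\Pi)\to0$ a.s., and let $\Pi'\succeq\Pi$ have coupling $(F,\theta)$. By (2.6) and the Borel–Cantelli lemma, $L_n(\Pi'|_{B_\varepsilon})$ is eventually exponentially small a.s. So it suffices to prove, for each $\lambda\in(0,1)$, that
$$\liminf n^{-1}\log L_n(\Pi')\ge\log\lambda\quad\text{a.s.} \tag{5.7}$$
If $\theta\le1-\lambda$ with positive probability, this is immediate, since $S_\theta P_F\ge\lambda Q$ on that event.

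Otherwise, let $\mu_j$ be the law of $F$ restricted to the event $\{\lambda^{j+1}<\theta\le\lambda^j\}$, for $j\ge0$. Only finitely many $\mu_j$ are nonzero, and their sum is $\Pi$. On the $j$th event, $S_\theta P_F\ge\lambda S_{\lambda^j}P_F$. Thus
$$L_n(\Pi')\ge\lambda^n\sum_jL_n(S_{\lambda^j}\mu_j).$$
Fix $c>0$, and choose $p\in(0,1)$ with $\lambda\le(1-p)/(1+p)$. For $j\ge1$, (5.5) and Markov's inequality give
$$\Pr\{L_n(\mu_j)\ge e^{-cn}\}\cdot\Pr\{L_n(S_{\lambda^j}\mu_j)<e^{-2cn}\}\le e^{-cpn}.$$
This is trivially true also when $\rho_n(\mu_j)=0$. The two events therefore occur together with probability at most $e^{-cpn/2}$, and for $j=0$ they are disjoint. Almost surely they occur together only finitely often. By hypothesis, for all large $n$ the first event occurs for some $j$. Hence $L_n(\Pi')\ge\lambda^ne^{-2cn}$ eventually. Letting $c\downarrow0$ proves (5.7).

(c) Suppose that $\rho_n(\Pi)^{1/n}\to1$, and let $t<1$. Choose $p\in(0,1/2)$ with $t\le(1-p)/(1+p)$. Hölder's inequality and $\mathrm EL_n(\Pi)\le1$ give
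$$\mathrm EL_n(\Pi)^p\ge\rho_n(\Pi)^{2(1-p)}\ge\rho_n(\Pi)^2.$$
By (5.5), $\Pr\{L_n(S_t\Pi)<e^{-cn}\}\le e^{-cpn}\rho_n(\Pi)^{-2}$, which is summable for each $c>0$. With (5.6), this shows that $S_t\Pi$ satisfies the condition in (b).

Conversely, suppose that all strictly more concentrated priors are consistent. Then $S_{1/2}\Pi$ satisfies (C1). Since $\beta_n\le2\rho_n^2$, we get $\rho_n(S_{1/2}\Pi)^{1/n}\to1$. By (5.2),
$$\rho_m(\Pi)\ge\rho_{32m}(S_{1/2}\Pi)-e^{-m/4},$$
and therefore $\rho_m(\Pi)^{1/m}\to1$.

(d) Suppose that $\log(1/\beta_n)\le cn\varepsilon_n^2$. Since $\beta_n\le1/2$, the sequence $n\varepsilon_n^2$ is bounded away from zero. By (2.6), the ratio in Theorem 4.2 is at most $9\exp(ckn\varepsilon_n^2-ng^2\eta_n^2/2)$, which tends to zero.

For the converse, write $f_F=dP_F/dQ$. Choose $b$ so that
$$U=\{F:d(F)>1/b,\ P_F\ll Q,\ Q(f_F-1)^2\le b\}$$
has positive prior mass. For $F\in U$, $\eta<1/b$ and $\theta=\eta/d(F)$,
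$$Q\sqrt{1+\theta(f_F-1)}\ge1-\tfrac12\theta^2Q(f_F-1)^2\ge1-\tfrac12b^3\eta^2.$$
Jensen's inequality then gives, for small $\eta$ and all $n$,
$$\rho_n(\Pi_{[\eta]})^2\ge\Pi(U)\exp(-2b^3n\eta^2).$$
If $\varepsilon_n$ is a hereditary rate, Theorem 4.2 with $k=1$ shows that $\log(1/\beta_n)\le2b^3n\eta_n^2$ eventually. This holds for every $\eta_n\to0$ with $\eta_n/\varepsilon_n\to\infty$. Since that ratio may diverge arbitrarily slowly, $\log(1/\beta_n)=O(n\varepsilon_n^2)$. □

## APPENDIX

The following inequality is due to Mossel, Oleszkiewicz and Sen (2013). We include a short proof for general sample spaces. Write $\|f\|_a=(Q^nf^a)^{1/a}$ for $a\ne0$.

THEOREM A.1. *Let $0<p<1$, $q>0$ and $0\le t\le(1-p)/(1+q)$. Then $\|R_tf\|_{-q}\ge\|f\|_p$ for every nonnegative $f\in L^1(Q^n)$.*

PROOF. First let $n=1$. We may assume that $Qf=1$. For $u\ge-1$ put
$$\psi(u)=\frac{(1+tu)^{-q}-1}q+\frac{(1+u)^p-1}p-(1-t)u.$$
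Then $\psi(0)=0$ and
$$\psi'(u)=t\{1-(1+tu)^{-1-q}\}-\{1-(1+u)^{p-1}\}.$$
For $-1<u<0$ we have
$$1\le(1+tu)^{-1-q}\le(1+u)^{-t(1+q)}\le(1+u)^{p-1},$$
so $\psi'(u)\ge0$. For $u>0$, put $v=u/(1+u)$. Since $(1+tu)^{-1}\ge1-v$, Bernoulli's inequality gives
$$t\{1-(1+tu)^{-1-q}\}\le t(1+q)v\le(1-p)v\le1-(1-v)^{1-p},$$
so $\psi'(u)\le0$. Thus $\psi\le0$. Integrate $\psi(f-1)$ and use $\log y\le y-1$ to obtain
$$q^{-1}\log Q(R_tf)^{-q}+p^{-1}\log Qf^p\le0.$$
This is the assertion for $n=1$.

For $n>1$, let $h(z)=\|f(\cdot,z)\|_p$, the norm being taken in the first $n-1$ coordinates. The induction hypothesis and the reverse Minkowski inequality give, for $Q$-almost every $z$,
$$\|R_tf(\cdot,z)\|_{-q}\ge\Big\|tf(\cdot,z)+(1-t)\int f(\cdot,y)\,Q(dy)\Big\|_p\ge th(z)+(1-t)Qh.$$
Take the norm of order $-q$ in $z$ and apply the case $n=1$ to $h$. Since $\|h\|_p=\|f\|_p$, the result follows. □
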